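# Near-Optimal Restricted Tolls in Single-Source Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls can steer selfish traffic towards a low total latency, but they are often capped, and some arcs cannot be tolled at all. The *restricted network toll problem* asks for the best tolls below given thresholds in a non-atomic routing game. Bonifaci, Salek and Schäfer solved it for parallel arcs with affine latency and threshold functions. On other networks, their approximation guarantee can be as large as the price of anarchy.

We give a fully polynomial-time approximation scheme (FPTAS) for networks of bounded treewidth in which all commodities share a source. Latencies and finite thresholds may be arbitrary polynomials with non-negative coefficients, and the running time is polynomial in their degree. The tolls obey the thresholds exactly, and the guarantee holds for every Nash flow that they induce. We complement this with lower bounds for affine latencies. Exact optimization is NP-hard already for one commodity on series-parallel networks. Unless P = NP, there is no FPTAS for one commodity on planar networks, nor for arbitrarily many sources on networks of treewidth two.

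## 1 Introduction

Drivers who choose their own routes ignore the delay that they cause to others. Road pricing can correct this: in the Wardrop model, charging every arc its marginal external cost turns a minimum cost flow into a Nash flow [2]. A road authority, however, rarely has this freedom. It controls only some of the roads, and its charges are limited.

Bonifaci, Salek and Schäfer [5] modeled such limits by the *restricted network toll problem*. Every arc $a$ has a latency function $\ell_a$ and a threshold function $\theta_a$. One seeks toll functions $0\le\tau_a\le\theta_a$ whose Nash flow has the least total latency. The case $\theta_a\in\{0,\infty\}$ is the problem of taxing a subnetwork [12].

The main algorithmic theorem of [5] computes optimal tolls in polynomial time if the network consists of parallel arcs and all latency and threshold functions are affine. For other networks, with latencies of degree $p$, that paper obtains an approximation algorithm from a tight comparison with the minimum cost flow. If even one arc of degree $p$ cannot be tolled, the resulting factor is the price of anarchy, which is $4/3$ for $p=1$ and $\Theta(p/\log p)$ in general. This leaves two questions:

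1. Can one get arbitrarily close to the best restricted tolls on richer networks and for non-linear latencies?
2. For which networks is this possible?

**Our Results.** In Section 3 we consider *single-source* instances, in which any number of commodities start at the same vertex. Latencies and finite thresholds are polynomials with non-negative coefficients. For an instance $I$ of treewidth $w$ we compute $(1+\varepsilon)$-approximate restricted tolls in time
$$(|I|/\varepsilon)^{O(w)}$$
(Theorem 1). Here polynomials are encoded by their full coefficient lists, and the exponent depends neither on their degree nor on the number of tollable arcs. Parallel-arc networks have treewidth one, and treewidth two already includes all series-parallel networks and the Braess network. The scheme can also respect a bound on the number of tolled arcs.

The proof addresses two difficulties. First, a tiny error in the tolls can change the cost of the Nash flow by a large factor. We show that a small uniform discount on all tolls removes this instability. Second, flows and tolls may lie on exponentially different scales, so an additive grid of polynomial size is too coarse. We therefore record them only up to a relative error, separately in each bag of a tree decomposition. We then assemble these slightly inconsistent records into one flow and one vertex potential.

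In Section 4 we show that the form of this result is essentially forced, even for affine latencies and $\theta_a\in\{0,\infty\}$ (Theorem 2).

- Exact optimization is NP-hard for one commodity on series-parallel networks. Thus the exactness that [5] achieves on parallel arcs cannot be retained unless P = NP.
- Unless P = NP, there is no FPTAS for one commodity on planar networks.
- Under the Exponential Time Hypothesis (ETH), the exponent $O(w)$ cannot be replaced by $o(w)$.
- Unless P = NP, there is no FPTAS for treewidth two if the number of sources is unrestricted.

Consequently, if P ≠ NP, the single-source problem has an FPTAS on a minor-closed class of graphs exactly when the class has bounded treewidth.

**Related Work.** Besides [5], the closest work is that of Hoefer, Olbrich and Skopalik [12]. They solve the subnetwork case for parallel arcs with affine latencies and prove NP-hardness for two commodities. Jelinek, Klaas and Schäfer [14] extend the algorithmic result to players with different toll sensitivities, and prove single-commodity hardness for such players. Our hardness results use identical players. Harks, Kleinert, Klimm and Möhring [11] analyze parallel arcs further, test algorithms for general networks experimentally, and discuss bounds on the number of tolled arcs. To our knowledge, no approximation scheme was known for series-parallel networks, even with affine latencies.

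Two neighboring problems have been treated on series-parallel networks. Basu, Lianeas and Nikolova [1] minimize the number of tolls that induce an optimal flow. Bhaskar, Ligett and Schulman [3] give an FPTAS for investing in arc capacities.

We use several known ideas. The description of inducible flows by vertex potentials is from [5]; see also Kleer and Schäfer [15]. Discounting prices to absorb incentive errors is a device from pricing, attributed to Nisan (see [7]), and it has a counterpart in contract design [9]. Cheng and Jiang [8] compare the costs of approximate and exact Nash flows. Their bounds concern the cost that the players perceive, whereas our objective excludes the tolls. Lampis [18] uses geometric rounding on tree decompositions, and Bienstock and Muñoz [4] compute approximately feasible solutions of polynomial programs on networks of bounded treewidth. Our planar reduction removes crossings from all-or-nothing flows in the manner of Jansen et al. [13].

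## 2 Preliminaries

An instance $I$ has a directed graph $G=(V,A)$ with $n$ vertices and $m$ arcs, possibly parallel. It has commodities $(s_i,t_i)$ with rational demands $r_i>0$ of total $r$. A *feasible flow* routes every demand along simple paths. We identify it with its vector $f=(f_a)_{a\in A}$ of arc flows, so that $\sum_a f_a\le nr$. Its cost is $C(f)=\sum_a f_a\ell_a(f_a)$.

For $p\ge1$, let $\mathcal L_p$ be the set of polynomials of degree at most $p$ with non-negative rational coefficients. Throughout, $\ell_a\in\mathcal L_p$ and $\theta_a\in\mathcal L_p\cup\{\infty\}$. This covers taxable subnetworks, constant caps, and caps proportional to the latency. Polynomials are given by their $p+1$ coefficients, and $|I|$ denotes the encoding length. Every $\ell\in\mathcal L_p$ satisfies
$$\ell(z)\le\ell(\lambda z)\le\lambda^p\ell(z)\qquad(z\ge0,\ \lambda\ge1).\tag{1}$$

Real-valued toll functions $\tau=(\tau_a)_{a\in A}$ are *$\theta$-restricted* if $0\le\tau_a(z)\le\theta_a(z)$ for all $a$ and all $z\ge0$. They *induce* a feasible flow $g$ if $g$ is a Nash flow for $\ell+\tau$, that is, if it uses only shortest paths for the arc lengths $\ell_a(g_a)+\tau_a(g_a)$. Such a flow exists when the tolls are continuous [2], and it satisfies
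$$\sum_a\big(\ell_a(g_a)+\tau_a(g_a)\big)(g_a-x_a)\le0\qquad\text{for every feasible flow }x.\tag{2}$$

A flow is *inducible* if some $\theta$-restricted tolls induce it. We call continuous $\theta$-restricted tolls *$(1+\varepsilon)$-approximate* if $C(g)\le(1+\varepsilon)C(f)$ for every flow $g$ that they induce and every inducible flow $f$. An FPTAS computes such tolls in time polynomial in $|I|$ and $1/\varepsilon$. If all thresholds are *static* (constant), we require algorithms to return static rational tolls. No inducible flow $f$ is lost by this, since $\tau_a$ can then be replaced by the constant $\tau_a(f_a)$.

A *tree decomposition* of $G$ is a tree with a bag $X_i\subseteq V$ at every node $i$. The two ends of every arc must share a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The width is $\max_i|X_i|-1$, and the *treewidth* $w$ is the least possible width. A decomposition of width at most $2w+1$ can be computed in time $2^{O(w)}n^{O(1)}$ [16]. Planarity and minors refer to the underlying simple undirected graph.

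## 3 Computing near-optimal θ-restricted tolls

In this section all commodities have the same source $s$, and $r(v)$ is the total demand with sink $v$. We delete the arcs that enter $s$ and the vertices that are not reachable from $s$, since no feasible flow uses them. For a *potential* $\delta\in\mathbb R^V$ and an arc $a=(u,v)$ we write $\Delta_a(\delta)=\delta_v-\delta_u$. We fix a rational $\varepsilon\in(0,1]$ and put
$$\gamma=\varepsilon/p,\qquad\rho=\varepsilon\gamma/20 .$$

### 3.1 From approximate to exact Nash flows

Tolls that almost induce a good flow may be poor. Route one unit over two parallel arcs with constant latencies $0$ and $1$, and put a toll of $1+\eta$ on the first. The flow on the first arc costs $0$ and violates the Nash condition by only $\eta$, yet the Nash flow costs $1$. The following lemma shows that a uniform discount repairs this in general.

**Lemma 1.** *Let $x$ be a feasible flow, let $\eta\ge0$, and let $\bar\tau_a\in[0,\theta_a(x_a)]$ be real numbers such that*
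$$\sum_a\big(\ell_a(x_a)+\bar\tau_a\big)(x_a-g_a)\le\eta\qquad\text{for every feasible flow }g.\tag{3}$$
*Then the tolls*
$$\tau_a(z)=(1-\gamma)\min\{\bar\tau_a,\theta_a(z)\}\tag{4}$$
*are continuous and $\theta$-restricted, and every flow $g$ that they induce satisfies*
$$(1-p\gamma/4)\,C(g)\le C(x)+\eta/\gamma .$$

*Proof.* The first claim is clear. Let $g$ be induced by $\tau$. We always have $\tau_a(g_a)\le(1-\gamma)\bar\tau_a$, with equality if $g_a\ge x_a$. Hence $\tau_a(g_a)(g_a-x_a)\ge(1-\gamma)\bar\tau_a(g_a-x_a)$. Substitute this into (2) and add $1-\gamma$ times (3). The tolls cancel, which leaves
$$\sum_a\big(\ell_a(g_a)-(1-\gamma)\ell_a(x_a)\big)(g_a-x_a)\le\eta.\tag{5}$$
For every arc we have the identity
$$\gamma\big(g_a\ell_a(g_a)-x_a\ell_a(x_a)\big)=\big(\ell_a(g_a)-(1-\gamma)\ell_a(x_a)\big)(g_a-x_a)+R_a,$$
where
$$R_a=\big(\ell_a(g_a)-\ell_a(x_a)\big)\big(x_a-(1-\gamma)g_a\big).$$
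If $x_a\ge g_a$ or $x_a\le(1-\gamma)g_a$, then $R_a\le0$. Otherwise $x_a=(1-\xi)g_a$ with $0<\xi<\gamma$, and (1) gives $\ell_a(x_a)\ge(1-p\xi)\ell_a(g_a)$. In that case
$$R_a\le p\,\xi(\gamma-\xi)\,g_a\ell_a(g_a)\le\frac{p\gamma^2}{4}\,g_a\ell_a(g_a).$$
Summing the identity over all arcs and using (5) yields $\gamma(C(g)-C(x))\le\eta+p\gamma^2C(g)/4$. □

Condition (3) can be certified arc by arc. The certificate is an approximate version of the potential conditions of [5].

**Lemma 2.** *Let $x$ be a feasible flow and $\delta$ a potential such that*
$$\begin{aligned}\Delta_a(\delta)&\le\ell_a(x_a)+\theta_a(x_a)+3n&&\text{for all }a,\\ \Delta_a(\delta)&\ge(1-2\rho)\,\ell_a(x_a)&&\text{if }x_a>0.\end{aligned}\tag{6}$$
*Then (3) holds with $\eta=2\rho C(x)+3n^2r$ for*
$$\bar\tau_a=\min\big\{\theta_a(x_a),\ \max\{0,\Delta_a(\delta)-\ell_a(x_a)\}\big\}.\tag{7}$$

*Proof.* Put $c_a=\ell_a(x_a)+\bar\tau_a$. Then $c_a\ge\Delta_a(\delta)-3n$ for all $a$. If $x_a>0$, then
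$$c_a\le\max\{\ell_a(x_a),\Delta_a(\delta)\}\le\Delta_a(\delta)+2\rho\ell_a(x_a).$$
The sum $\sum_a\Delta_a(\delta)g_a=\sum_v r(v)(\delta_v-\delta_s)$ is the same for all feasible flows $g$. Therefore $\sum_a c_a(x_a-g_a)\le2\rho C(x)+3n\sum_a g_a\le\eta$. □

### 3.2 Integral flows and potentials

If every sink is reachable along arcs with $\ell_a\equiv0$, then zero tolls induce only flows of cost $0$, and we are done. Otherwise, let $v$ be a sink that is not reachable in this way. Every feasible flow sends at least $r(v)/m$ units over some arc with $\ell_a\not\equiv0$. Its cost is therefore at least
$$\frac{r(v)}m\,\min_{a:\ \ell_a\not\equiv0}\ell_a\Big(\frac{r(v)}m\Big)>0 .$$
After multiplying all latencies and thresholds by a suitable integer, we may thus assume:

**(S1)** $3n^2r\le\rho\,C(f)$ for every feasible flow $f$.

Next, multiply all demands by an integer $M$, and replace $\ell_a(z)$ and $\theta_a(z)$ by $\ell_a(z/M)$ and $\theta_a(z/M)$. This preserves (S1), and for suitable $M$ we obtain:

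**(S2)** All demands are integers, and all latencies and finite thresholds have derivative at most $1$ on $[0,r]$.

Both steps are changes of units, so they preserve Nash flows and cost ratios. The new encoding length is polynomial in $|I|$ and $\log(1/\varepsilon)$. From now on we assume (S1) and (S2). Let $\Lambda=\max_a\ell_a(r)$ and $N=\lceil n\Lambda\rceil+2n$.

**Lemma 3.** *For every inducible flow $f$ there are an integral feasible flow $x$ with $C(x)\le(1+\rho)C(f)$ and an injective potential $\delta:V\to\{0,\dots,N\}$ such that*
$$\begin{aligned}\Delta_a(\delta)&\le\ell_a(x_a)+\theta_a(x_a)+3n&&\text{for all }a,\\ \Delta_a(\delta)&>\ell_a(x_a)&&\text{if }x_a>0.\end{aligned}\tag{8}$$

*Proof.* Let $\theta$-restricted tolls $\tau$ induce $f$. Let $\delta^0_v$ be the distance from $s$ to $v$ for the lengths $\ell_a(f_a)+\tau_a(f_a)$. Arcs with positive flow lie on shortest paths from $s$, so
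$$\Delta_a(\delta^0)\le\ell_a(f_a)+\theta_a(f_a)\ \text{ for all }a,\qquad\Delta_a(\delta^0)\ge\ell_a(f_a)\ \text{ if }f_a>0.\tag{9}$$

We first modify $f$ and $\delta^0$ while preserving (9) and $C(f)$. On a directed cycle in the support of $f$, (9) forces $\Delta_a(\delta^0)=0$ and $\ell_a\equiv0$. We may therefore cancel such cycles until the support is acyclic. Next, sort the values of $\delta^0$, and shrink to $\Lambda$ every gap between consecutive values that exceeds $\Lambda$. Differences keep their signs and do not grow in absolute value. A positive difference that changes remains at least $\Lambda$. So (9) still holds, and now $0\le\delta^0_v\le n\Lambda$ for all $v$.

By the integrality of flow polytopes, there is an integral flow $x$ that meets the demands and satisfies
$$\lfloor f_a\rfloor\le x_a\le\lceil f_a\rceil\ \text{ for all }a,\qquad\sum_a\ell_a(f_a)x_a\le C(f).$$
Its support lies in that of $f$, so it is acyclic and hence feasible. By (S2), passing from $f_a$ to $x_a$ changes $\ell_a$ and any finite $\theta_a$ by at most $1$. With (S1) we get $C(x)\le C(f)+nr\le(1+\rho)C(f)$.

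Order the vertices by $\delta^0$, breaking ties by a topological order of the support of $f$. Let $\operatorname{rk}(v)\in\{0,\dots,n-1\}$ be the position of $v$, and put $\delta_v=\lfloor\delta^0_v\rfloor+2\operatorname{rk}(v)$. These values are distinct and lie in $\{0,\dots,N\}$. For every arc,
$$\Delta_a(\delta)<\Delta_a(\delta^0)+2n-1\le\ell_a(x_a)+\theta_a(x_a)+2n+1.$$
If $x_a>0$, the rank increases along $a$, and so $\Delta_a(\delta)>\Delta_a(\delta^0)+1\ge\ell_a(x_a)$. □

### 3.3 Computing tolls on a tree decomposition

Take a rooted tree decomposition of width $O(w)$. By duplicating bags we may assume that every node has at most two children, that every arc is *assigned* to one node whose bag contains its ends, and that no node is assigned two arcs. The number $H$ of nodes is polynomial in $|I|$. Put
$$K=n(2H+1),\qquad\beta=1+\frac1{\lceil 8pK/\rho\rceil}.$$
Then
$$\beta^{4pK}\le e^{\rho/2}\le1+\rho.\tag{10}$$
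Let $\Gamma=\{0,1,\beta,\beta^2,\dots,\beta^J\}$, where $J$ is minimal with $\beta^J\ge\max\{N,r\}$. The size of $\Gamma$ and the bit lengths of its elements are polynomial in $|I|/\varepsilon$.

For real numbers, write $z\approx_k z'$ if $z=\lambda z'$ for some $\lambda\in[\beta^{-k},\beta^k]$. This relation is symmetric and preserves signs, and the indices add up along chains. For non-negative numbers it is preserved under sums. By (1), $z\approx_kz'\ge0$ implies $\ell(z)\approx_{pk}\ell(z')$ for all $\ell\in\mathcal L_p$.

A *local potential* on a bag is an injective real function on it whose least value is $0$ and whose gaps between consecutive values lie in $\Gamma$. A *labeling* consists of:

- a number $y_a\in\Gamma$ for every arc $a$;
- a local potential $\pi_i$ on $X_i$ for every node $i$;
- numbers $\mathrm{in}_i(v),\mathrm{out}_i(v)\in\Gamma$ for every node $i$ and every $v\in X_i$.

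The last two numbers estimate the flow into and out of $v$ on the arcs assigned to the subtree of $i$. The *value* of a labeling is $\sum_a y_a\ell_a(y_a)$. A labeling is *valid* if it meets the following conditions.

**(L1)** If $j$ is a child of $i$ and $u,v\in X_i\cap X_j$, then $\pi_j(v)-\pi_j(u)\approx_1\pi_i(v)-\pi_i(u)$.

**(L2)** For $v\in X_i$ we have $\mathrm{in}_i(v)\approx_1\sum_j\mathrm{in}_j(v)+\sum_a y_a$. Here $j$ ranges over the children of $i$ with $v\in X_j$, and $a$ ranges over the arcs assigned to $i$ that enter $v$. The same holds for $\mathrm{out}$ and the arcs that leave $v$.

**(L3)** If $v\ne s$ and $i$ is the highest node with $v\in X_i$, then $\mathrm{in}_i(v)\approx_1r(v)+\mathrm{out}_i(v)$.

**(L4)** If $a$ is assigned to $i$, then $\Delta_a(\pi_i)\le\beta\big(\ell_a(y_a)+\theta_a(y_a)+3n\big)$. If moreover $y_a>0$, then $\Delta_a(\pi_i)>\beta^{-p}\ell_a(y_a)$.

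**Lemma 4.** *For every inducible flow $f$ there is a valid labeling of value at most $\beta^{p+1}(1+\rho)C(f)$.*

*Proof.* Take $x$ and $\delta$ from Lemma 3. Rounding an integer $z\in[0,\max\{N,r\}]$ up to $\Gamma$ gives a number in $[z,\beta z]$. Obtain $y_a$ by rounding up $x_a$. Obtain $\mathrm{in}_i(v)$ and $\mathrm{out}_i(v)$ by rounding up the flow of $x$ into and out of $v$ on the arcs assigned to the subtree of $i$. Obtain $\pi_i$ by ordering $X_i$ according to $\delta$ and rounding up every gap between consecutive values. Then each difference $\pi_i(v)-\pi_i(u)$ is $\delta_v-\delta_u$ times a factor in $[1,\beta]$.

For the unrounded quantities, (L1)–(L3) hold with equality. Rounding multiplies each side by a factor in $[1,\beta]$, so these conditions hold. Condition (L4) and the bound on the value follow from Lemma 3 and (1). □

A valid labeling describes neither a flow nor a potential exactly, because conservation is only approximate and different bags disagree. The next lemma repairs both defects with a small relative error on every arc.

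**Lemma 5.** *From a valid labeling of value $W$ one can compute, in time polynomial in $|I|/\varepsilon$, a feasible flow $x$ and a potential that satisfy (6) and $C(x)\le\beta^{(p+1)K}W$.*

*Proof.* We first construct a potential $\delta$, working down from the root, such that for every node $i$ of depth $d$,
$$\delta_v-\delta_u\approx_d\pi_i(v)-\pi_i(u)\qquad\text{for all }u,v\in X_i.\tag{11}$$
On the root bag, let $\delta$ equal the local potential. Suppose that (11) holds at $i$, let $j$ be a child of $i$, and put $S=X_i\cap X_j$. Let $\psi:\mathbb R\to\mathbb R$ interpolate linearly between the points $(\pi_j(u),\delta_u)$, $u\in S$, and continue with slope $1$ beyond the extreme points. If $S$ is empty, let $\psi$ be the identity. By (11) and (L1), all slopes of $\psi$ lie in $[\beta^{-d-1},\beta^{d+1}]$. The vertices of $X_j\setminus S$ occur in no bag treated so far, so we may set $\delta_v=\psi(\pi_j(v))$ for them. Now $\delta=\psi\circ\pi_j$ on all of $X_j$, which gives (11) at $j$.

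We next construct the flow. By (L4) and (11), $\delta$ increases strictly along every arc with $y_a>0$. Hence the support of $y$ is acyclic. Let $y^-(v)$ and $y^+(v)$ be the sums of $y$ over the arcs entering and leaving $v$, respectively. Induction with (L2) shows that $\mathrm{in}_i(v)\approx_Hy^-(v)$ and $\mathrm{out}_i(v)\approx_Hy^+(v)$ at the highest node $i$ containing $v$. With (L3) we obtain
$$y^-(v)\approx_{2H+1}r(v)+y^+(v)\qquad(v\ne s).\tag{12}$$
Put $x_a=0$ whenever $y_a=0$. Process the vertices $v\ne s$ in reverse topological order of the support of $y$. When $v$ is reached, its outflow $x^+(v)$ is already defined. If $y^-(v)>0$, put
$$x_a=y_a\,\frac{r(v)+x^+(v)}{y^-(v)}\qquad\text{for every arc $a$ entering }v.$$
If $y^-(v)=0$, then $r(v)=x^+(v)=0$ by (12). In both cases the net inflow at $v$ is $r(v)$. As $x$ is acyclic, it is a feasible flow.

If $x_a\approx_ky_a$ on all arcs leaving $v$, then (12) gives $x_a\approx_{k+2H+1}y_a$ on all arcs entering $v$. Consequently $x_a\approx_Ky_a$ for every arc, and $C(x)\le\beta^{(p+1)K}W$. Moreover, (L4) and (11) give
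$$\begin{aligned}\Delta_a(\delta)&\le\beta^{H+1+pK}\big(\ell_a(x_a)+\theta_a(x_a)+3n\big)&&\text{for all }a,\\ \Delta_a(\delta)&\ge\beta^{-H-p-pK}\,\ell_a(x_a)&&\text{if }x_a>0.\end{aligned}$$
Both exponents have absolute value at most $4pK$. By (10) and $(1+\rho)^{-2}\ge1-2\rho$, the flow $x$ and the potential $\delta/(1+\rho)$ satisfy (6).

Finally, $x$ and $\delta$ solve triangular linear systems whose rational coefficients have polynomial length. They can therefore be computed exactly in polynomial time. □

Algorithm 1 collects the steps.

---

**Algorithm 1:** Computing $(1+\varepsilon)$-approximate $\theta$-restricted tolls

1. If all sinks are reachable along arcs with $\ell_a\equiv0$, return zero tolls.
2. Change units so that (S1) and (S2) hold, and compute a tree decomposition.
3. Compute a valid labeling of minimum value.
4. Convert it into a flow and a potential by Lemma 5.
5. Define $\bar\tau$ by (7), and return the tolls (4) in the original units.

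---

**Theorem 1.** *Let $I$ be a single-source instance of treewidth $w$ with $\ell_a\in\mathcal L_p$ and $\theta_a\in\mathcal L_p\cup\{\infty\}$ for all arcs, and let $\varepsilon\in(0,1]$. Algorithm 1 computes $(1+\varepsilon)$-approximate $\theta$-restricted tolls in time $(|I|/\varepsilon)^{O(w)}$. The toll is static on every arc whose threshold is static.*

*Proof.* We may assume that the algorithm passes Step 1. Let $f$ be any inducible flow, and let $x$ be the flow of Step 4. Since $(p+1)(K+1)\le4pK$, Lemmas 4 and 5 together with (10) give
$$C(x)\le(1+\rho)^2C(f)\le(1+3\varepsilon/20)\,C(f).$$
By Lemma 2 and (S1), condition (3) holds with $\eta=3\rho C(x)$. Lemma 1 now shows that every flow $g$ induced by the returned tolls satisfies
$$\Big(1-\frac\varepsilon4\Big)C(g)\le\Big(1+\frac{3\varepsilon}{20}\Big)C(x)\le\Big(1+\frac{3\varepsilon}{20}\Big)^2C(f)\le\Big(1+\frac\varepsilon2\Big)C(f).$$
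As $1+\varepsilon/2\le(1+\varepsilon)(1-\varepsilon/4)$, we get $C(g)\le(1+\varepsilon)C(f)$. The claim on static tolls is immediate from (4).

It remains to implement Step 3. The *state* of a node $i$ consists of $\pi_i$, $\mathrm{in}_i$, $\mathrm{out}_i$ and the number $y_a$ of its assigned arc, if there is one. A node has at most $|X_i|!\,|\Gamma|^{3|X_i|+1}=(|I|/\varepsilon)^{O(w)}$ states. Each validity condition involves only the states of one node and its at most two children, and the value is a sum over the nodes. Working upwards, we compute for each node and state the least value of a valid labeling of the subtree, by trying all states of the children. This finds a valid labeling of minimum value within the claimed time. □

The same algorithm can also decide where to collect tolls, a variant discussed in [11].

**Corollary 1.** *Theorem 1 remains true if, for a given integer $\kappa$, both the returned tolls and the tolls they are compared with may be non-zero on at most $\kappa$ arcs.*

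*Proof.* Extend a labeling by a set $A'\subseteq A$, and replace $\theta_a$ by $0$ in (L4) for $a\notin A'$. The state of a node additionally records whether its arc lies in $A'$, and how many arcs of $A'$ are assigned to its subtree. We can then minimize over the valid labelings with $|A'|\le\kappa$. For each fixed $A'$, Lemmas 1–5 apply to the instance whose thresholds vanish outside $A'$. Apply Lemma 4 with the set of arcs tolled in the comparison solution, and Lemmas 1, 2 and 5 with the set found by the algorithm. □

## 4 Hardness of computing θ-restricted tolls

We now show the limits of Theorem 1. All our reductions use one gadget: a tollable arc followed by two parallel untollable arcs. Its cost is a non-convex function of the flow through it, and this lets us encode a binary choice.

Let $D=(U,E)$ be an acyclic network with commodities that have integer demands of total $r$. Suppose that every arc $e$ has integers $F_e>q_e\ge1$. A feasible flow $z$ in $D$ is *exact* if $z_e\in\{F_e,F_e+q_e\}$ for all $e$. It is *nearly exact* if every $z_e$ is at distance less than $1/|E|$ from this set.

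Number the vertices topologically by $h:U\to\{1,\dots,|U|\}$. For $e=(u,v)$, put $h_e=h(v)-h(u)\ge1$ and $q'_e=F_e-q_e$. We construct an instance $I(D)$ with the same commodities by replacing $e$ with a new vertex $v_e$ and four arcs:

| arc | latency at flow $z$ | threshold |
|---|---|---|
| $(u,v_e)$ | $0$ | $\infty$ |
| $(v_e,v)$ | $3h_ez/q_e$ | $0$ |
| $(v_e,v)$ | $h_e(4+z/q_e)$ | $0$ |
| $(u,v)$ | $3h_ez/q'_e$ | $\infty$ |

The construction preserves planarity. The new treewidth is at most the maximum of $2$ and the treewidth of $D$. Define
$$C_0=6\sum_ir_i\big(h(t_i)-h(s_i)\big)-3\sum_eh_eF_e,\qquad\omega=\frac{3}{16|E|^2\max_eF_e}.$$

**Lemma 6.** *If $D$ has an exact flow, then $I(D)$ has an inducible flow of cost $C_0$. If $D$ has no nearly exact flow, then every inducible flow of $I(D)$ costs at least $C_0+\omega$.*

*Proof.* Consider a feasible flow $f$ of $I(D)$. For $e=(u,v)$, let $z'_e$ be its flow through $v_e$ and $z''_e$ its flow on the direct arc. Then $z=z'+z''$ is feasible in $D$.

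If $f$ is inducible, then each $z'_e$ is split in equilibrium between the two untollable arcs. The latency of those that are used, which is the smaller of the two latencies, is then
$$L_e=h_e\min\Big\{\frac{3z'_e}{q_e},\ 3+\frac{3z'_e}{4q_e}\Big\}.$$
Conversely, every feasible flow that is split in this way is inducible. For large $M$, charge $Mh_e-L_e$ on $(u,v_e)$ and $Mh_e-3h_ez''_e/q'_e$ on $(u,v)$. Every $s_i,t_i$-path then has length at least $M(h(t_i)-h(s_i))$, with equality for the paths that carry flow.

Expanding the squares shows that, for such a flow, the four arcs of $e$ have total cost $h_e(6z_e-3F_e)+P_e$, where
$$P_e=\frac{3h_e}{q_e}\min\Big\{(z'_e-q_e)^2,\ \frac{(z'_e-2q_e)^2}4\Big\}+\frac{3h_e}{q'_e}(z''_e-q'_e)^2 .$$
Since $\sum_eh_ez_e=\sum_ir_i(h(t_i)-h(s_i))$, we obtain $C(f)=C_0+\sum_eP_e$.

An exact flow can be realized with $z''_e=q'_e$ and $z'_e\in\{q_e,2q_e\}$, and then all $P_e$ vanish. If $z$ is not nearly exact, then for some $e$ either $z'_e$ is at distance at least $1/(2|E|)$ from $\{q_e,2q_e\}$, or $|z''_e-q'_e|\ge1/(2|E|)$. In both cases $P_e\ge\omega$. □

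**Theorem 2.** *The following statements hold for instances with affine latency functions and thresholds in $\{0,\infty\}$.*

1. *For one commodity on series-parallel networks, it is NP-hard to decide whether some inducible flow has cost at most a given number.*
2. *For one commodity on planar networks, there is no FPTAS unless P = NP.*
3. *For one commodity, no algorithm computes $(1+\varepsilon)$-approximate tolls in time $(|I|/\varepsilon)^{o(w)}$ unless ETH fails.*
4. *For arbitrarily many commodities on networks of treewidth two, there is no FPTAS unless P = NP.*

*Proof.* In each part we build a network $D$ that has an exact flow for a yes-instance and no nearly exact flow for a no-instance. Since $C_0\le6|U|r$, Lemma 6 shows that $(1+\varepsilon)$-approximate tolls with $\varepsilon=\omega/(12|U|r)$ distinguish the two cases. Indeed, we can compute a Nash flow for the returned static tolls by convex quadratic programming [2, 17] and compare its cost with $C_0+\omega/2$. If the numbers in $D$ are polynomially bounded, so is $1/\varepsilon$.

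For the first three parts we start from an acyclic network with integer weights $q_e\ge1$, in which every arc lies on an $s,t$-path, and from an integer $R\ge0$. An $s,t$-flow is *all-or-nothing* if it sends $0$ or $q_e$ over each arc $e$. Obtain a flow $F$ by sending, for each $e$, $q_e+1$ units along some $s,t$-path through $e$. Let the demand be $R$ plus the value of $F$. Then $z$ is exact if and only if $z-F$ is an all-or-nothing flow of value $R$.

Moreover, a nearly exact flow yields an exact one. Rounding each $z_e$ to the nearest of $F_e$ and $F_e+q_e$ changes the balance of each vertex by less than $1$. The balances are integers before and after, so they do not change. It therefore suffices to encode each problem by all-or-nothing flows.

*Part 1.* On parallel arcs, the existence of an all-or-nothing flow of value $R$ is the NP-hard Subset Sum problem [10]. The network of $I(D)$ is then series-parallel.

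*Part 3.* Take a Bin Packing instance with $\nu$ items of positive integer sizes and $k\le\nu$ bins of capacity $B$. We may assume that each size is at most $B$ and that the total size is at most $kB$. Add items of size $1$ until the total is exactly $kB$. Create a vertex $u_j$ for each item and a vertex $b_i$ for each bin. The arcs $(s,u_j)$ and $(u_j,b_i)$ have the size of item $j$ as their weight, and the arcs $(b_i,t)$ have weight $B$. All-or-nothing flows of value $R=kB$ correspond to packings. The treewidth is at most $k+2$, and $|I(D)|/\varepsilon\le(\nu B)^{O(1)}$.

An algorithm as in the statement would thus solve Bin Packing in time $(\nu B)^{o(k)}$. This is $B^{o(k)}$ if $B\ge\sqrt\nu$. If $B<\sqrt\nu$, there are fewer than $\sqrt\nu$ distinct sizes, and dynamic programming over sub-multisets of the items takes time $2^{o(\nu)}$. But Bringmann, Dürr and Węgrzycki [6] proved that, under ETH, Bin Packing cannot be solved in time $2^{o(\nu)}B^{o(k)}$.

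*Part 2.* Bin Packing is strongly NP-hard [10], so it suffices to make the preceding network planar. Draw the arcs $(u_j,b_i)$ as wires from left to right. They start in the lexicographic order of $(j,i)$ and end in that of $(i,j)$. Pass from the first order to the second by polynomially many swaps of adjacent wires, and turn each swap into a new vertex on both wires. Each wire segment becomes an arc with the weight of its wire. The new network is planar and acyclic, and a packing still gives an all-or-nothing flow of value $kB$.

Conversely, consider such a flow. It uses exactly one segment out of each item vertex. A swap vertex has two entering arcs, of weights $q$ and $q'$ say, and two leaving arcs of the same weights. A sub-multiset of $\{q,q'\}$ is determined by its sum, so the used entering and leaving arcs have the same multiset of weights. Hence the weights of the used arcs that enter the bin vertices form exactly the multiset of item sizes. Each bin vertex receives $B$ units, so a packing exists.

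*Part 4.* We reduce from Exact Cover by 3-Sets [10]. We may assume that every element lies in some set. By duplicating sets, we may further assume that every element $o$ lies in $d_o\ge2$ sets. Create a vertex $u_S$ for each set $S$, a vertex $b_o$ for each element $o$, and two hubs $c_1,c_2$. Add arcs $(u_S,c_1)$ and $(u_S,c_2)$ of weight $3$, arcs $(c_1,b_o)$ of weight $1$, and arcs $(c_2,b_o)$ of weight $d_o-1$. This network has treewidth two.

For each pair $o\in S$, add a *main* commodity $(u_S,b_o)$ of demand $1$. For each arc $e$, put $F_e=q_e+1$ and add a commodity of demand $F_e$ between its ends. The only path of this commodity is $e$, so the main commodities put $z_e-F_e$ units on $e$.

Given an exact cover, route the main commodities of its sets through $c_1$ and all other main commodities through $c_2$. This flow is exact.

Conversely, take a nearly exact flow and put $\xi=1/|E|$. The main flow on $(c_2,b_o)$ is less than $d_o-1+\xi$. Hence the main flow on $(c_1,b_o)$ lies in $(1-\xi,1+\xi)$. Choose the set $S$ if the main flow on $(u_S,c_1)$ exceeds $3-\xi$. Each main commodity of a chosen set sends more than $1-\xi$ through $c_1$, and each other main commodity sends less than $\xi$. The number of chosen sets containing $o$ therefore differs from $1$ by less than $(d_o+1)\xi\le1$. So the chosen sets form an exact cover. □

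Together, the two theorems determine the minor-closed classes on which the single-source problem has an FPTAS.

**Corollary 2.** *Assume P ≠ NP, and let $\mathcal G$ be a minor-closed class of graphs. Consider single-source instances whose underlying graph lies in $\mathcal G$, with latencies and thresholds as in Theorem 1. The restricted network toll problem on these instances has an FPTAS if and only if $\mathcal G$ has bounded treewidth.*

*Proof.* If the treewidth is bounded, apply Theorem 1. Otherwise $\mathcal G$ contains every planar graph, because the graphs that exclude a fixed planar minor have bounded treewidth [19]. Part 2 of Theorem 2 then applies. □
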